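\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Exact Decay Rates and Asymptotically Optimal Gains for the Boundary Output Feedback of a Magnetizable Piezoelectric Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A free-free magnetizable piezoelectric beam, sensed at one end and actuated at the other, is studied. \"Ozer, Rasaq and Khalilullah stabilized it by an observer-based feedback with constant diagonal gains, and bounded the decay rate from below for lengths $L<2$. Here the decay rate is found exactly, for every length and for full gain matrices subject to an invertibility condition. The decay rates of the order-reduced Finite Difference models are shown to converge whenever these models are uniformly stable, as they are for all positive diagonal gains. The limit is the rate of the PDE if the ratio of the two wave speeds is irrational, and it can be smaller otherwise. This limit rate is then maximized over the gains. For every material the supremum is comparable to $1/\tau_1$, where $\tau_1$ is the travel time of the slow wave. As the magnetic permeability tends to zero, it is asymptotic to $1.1996\ldots/\tau_1$ for positive diagonal gains and to $1.9307\ldots/\tau_1$ for full matrices. Explicit gains reach both values in the limit.
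\end{abstract}

\section{Introduction}
When the magnetic field is kept in the model, a piezoelectric beam carries a slow acoustic wave and a much faster electromagnetic wave. The fast wave is usually regarded as an obstacle, since a single voltage controller no longer gives exponential stability for almost all materials \cite{MO}. It is shown below that this wave can also be put to use. With suitable cross-coupling gains it acts as a dynamic compensator for the acoustic wave, and the resulting improvement does not disappear as the magnetic permeability tends to zero.

\subsection{The PDE Model and Earlier Stabilization Results}
Let $\rho,\mu,\alpha_1,\beta,\gamma,L>0$, $\alpha=\alpha_1+\gamma^2\beta$, and
\[
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix}.
\]
The vector $u=(w,p)^{\rm T}$ of longitudinal displacement and total charge satisfies
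\begin{equation}\label{plant}
M\ddot u=Au_{xx}\ \text{ on }(0,L),\qquad Au_x(0,t)=0,\qquad Au_x(L,t)=U(t),
\end{equation}
and $(u,\dot u)(0,t)$ is measured. The constant $\mu$ is the magnetic permeability, which is very small in applications.

For the clamped-free beam, two collocated controllers give exponential stability \cite{Ramos}, and gains that maximize a Lyapunov estimate of the decay rate are designed in \cite{OAE}. Non-collocated observers for one wave equation are studied in \cite{GX,KGBS}. \"Ozer, Rasaq and Khalilullah \cite{ORK} extended this design to \eqref{plant}. Their main theorem gives exponential decay for $L<2$ and positive diagonal gains, with a Lyapunov lower bound for the rate. They also proposed an order-reduced Finite Difference model and left its analysis for later work. Uniform exponential stability of such schemes, and of the related mixed finite elements, has been proved for several other systems \cite{LG,RG,GZ,MM}. To our knowledge, these works identify neither the limit of the discrete decay rates nor the best rate that the design of \cite{ORK} can deliver.

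\subsection{Non-collocated Observer and Closed-loop Model}
We keep the design of \cite{ORK}, but allow the gains $K_o,P_o,K_c,P_c$ to be constant real $2\times2$ matrices. The observer $\hat u$ and its error $e=\hat u-u$ satisfy
\begin{align}
M\ddot{\hat u}&=A\hat u_{xx},& A\hat u_x(0,t)&=v(t),& A\hat u_x(L,t)&=U(t):=-(K_c\dot{\hat u}+P_c\hat u)(L,t),\label{obs}\\
M\ddot e&=Ae_{xx},& Ae_x(L,t)&=0,& Ae_x(0,t)&=v(t):=(K_o\dot e+P_oe)(0,t).\label{err}
\end{align}
The eight gains of \cite{ORK} correspond to positive diagonal matrices. The energy
\begin{equation}\label{energy}
E(t)=\frac12\sum_{f\in\{\hat u,e\}}\int_0^L\big(M\dot f\cdot\dot f+Af_x\cdot f_x\big)dx+\frac12|\hat u(L,t)|^2+\frac12|e(0,t)|^2
\end{equation}
is equivalent to the squared norm of $\mathrm H=(H^1(0,L))^4\times(L^2(0,L))^4$. The \emph{decay rate} $\kappa$ is the supremum of all $\omega$ for which there is $C$ such that every solution satisfies $E(t)\le Ce^{-2\omega t}E(0)$.

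\subsection{Characteristic Matrix}
Choose a rotation $O$ with $O^{\rm T}M^{-1/2}AM^{-1/2}O=\diag(c_1^2,c_2^2)$ and $0<c_1<c_2$. The speeds are distinct, and $O$ has no zero entry, because $\gamma\beta\ne0$. Put
\[
\tau_j=L/c_j,\qquad T=\diag(\tau_1,\tau_2),\qquad r=\tau_2/\tau_1\in(0,1),\qquad \Phi=M^{-1/2}O(T/L)^{1/2}.
\]
Then $\Phi^{\rm T}M\Phi=T/L$ and $\Phi^{\rm T}A\Phi=LT^{-1}$. For a gain pair $(K,P)$ let $\tilde K=\Phi^{\rm T}K\Phi$ and $\tilde P=\Phi^{\rm T}P\Phi$. The pair is called \emph{admissible} if $\tilde K$ and $I+\tilde K$ are invertible. This holds if $K$ is symmetric positive definite, and it makes the PDE and its reduced model well-posed. Only admissible pairs are considered.

For $Z=\diag(z_1,z_2)$ define
\begin{equation}\label{F}
G(Z)=I-Z+(I+Z)\tilde K,\qquad H(Z)=\det G(Z),\qquad F(s)=sG(e^{-2sT})+(I+e^{-2sT})\tilde P .
\end{equation}
Note that $H(0)\ne0$. Three rates are attached to $(K,P)$:
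\begin{align*}
\omega_0&=-\sup\{\re s:\ \det F(s)=0\},\\
\omega_\infty&=\sup\{\omega\in\mathbb R:\ H(Z)\ne0\text{ whenever }|z_j|\le e^{2\omega\tau_j},\ j=1,2\},\\
\omega_*&=\min\{\omega_0,\omega_\infty\}.
\end{align*}
We write $\bar\omega_0$ and $\bar\omega_*$ for the minima of $\omega_0$ and $\omega_*$ over the two pairs $(K_o,P_o)$ and $(K_c,P_c)$.

\subsection{Contributions}
The main theorem of \cite{ORK} is strengthened in three ways.
\begin{itemize}
\item For every $L$, the closed loop is exponentially stable exactly when $\bar\omega_0>0$, and then $\kappa=\bar\omega_0$ (Theorem \ref{exact}).
\item The reduced models are uniformly exponentially stable exactly when $\bar\omega_*>0$, and then their rates converge to $\bar\omega_*$ (Theorem \ref{discrete}). This covers all gains of \cite{ORK}. If $r$ is irrational, then $\bar\omega_*=\bar\omega_0$.
\item The main result, Theorem \ref{optimal}, determines the supremum of $\omega_*$ over all gains. It does so up to an absolute factor for every material, and with the sharp constants as $\mu\to0$. In that limit, full matrices beat both the diagonal gains and the electrostatic model by about $61\%$.
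\end{itemize}
Optimality always refers to the structure \eqref{obs}--\eqref{err} with constant gains. Designs with distributed gains, such as backstepping \cite{AD}, are not subject to these bounds.

Several ingredients are known. That the spectrum determines the decay of one-dimensional hyperbolic systems is a classical principle \cite{NRL}; we give a direct proof because it carries over to the reduced model. The rate $\omega_\infty$ comes from the strong stability theory of difference equations \cite{HVL}, and the exponential weights in Lemma \ref{transport} are standard \cite{BC}. Tuning gains to create a multiple dominant root is the multiplicity-induced-dominancy method \cite{MID,BMN}, and the triple root in \eqref{triple} is an instance of \cite{BMN}. Bounding a spectral abscissa through the signs of shifted coefficients is familiar for polynomials \cite{BGMO}. The new point in the optimization is a constraint created by the high frequencies of the fast wave, together with the exact solution of the constrained problem.

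\section{Exact Decay Rate by a Frequency-Domain Approach}
Write $\hat u(x,t)=\Phi y(\xi,t)$ with $\xi=x/L$, and set
\[
a=\dot y-T^{-1}y_\xi,\qquad b=\dot y+T^{-1}y_\xi,\qquad \eta(t)=y(1,t).
\]
With $(K,P)=(K_c,P_c)$, system \eqref{obs} becomes
\begin{equation}\label{loop}
\left\{\begin{array}{l}
T\dot a=-a_\xi,\qquad T\dot b=b_\xi,\qquad a(0,t)=b(0,t)-2\Phi^{\rm T}v(t),\\[2pt]
a(1,t)=(I+\tilde K)\dot\eta+\tilde P\eta,\qquad b(1,t)=(I-\tilde K)\dot\eta-\tilde P\eta .
\end{array}\right.
\end{equation}
After the reflection $x\to L-x$, system \eqref{err} also takes this form, with $(K_o,P_o)$ and with zero input. In both cases the corresponding part of \eqref{energy} is equivalent to $\mathcal E=\|a\|_{L^2}^2+\|b\|_{L^2}^2+|\eta|^2$. Well-posedness is shown independently in Section \ref{wp}. Let $\|f\|_\omega^2=\int_0^\infty e^{2\omega t}|f(t)|^2dt$. Three lemmas prepare the first theorem.

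\begin{lemma}\label{transport}
Let $\tau,\omega>0$. Scalar solutions of $\tau\dot a=-a_\xi$ satisfy
\begin{equation}\label{tr}
\sup_{t\ge0}e^{2\omega t}\|a(\cdot,t)\|_{L^2}^2+\|a(1,\cdot)\|_\omega^2\le C(\tau,\omega)\big(\|a(\cdot,0)\|_{L^2}^2+\|a(0,\cdot)\|_\omega^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The function $V=\tau\int_0^1e^{-2\omega\tau\xi}|a|^2d\xi$ satisfies $\dot V+2\omega V=|a(0,t)|^2-e^{-2\omega\tau}|a(1,t)|^2$. Multiply by $e^{2\omega t}$ and integrate.
\end{proof}

\begin{lemma}\label{PW}
Let $\omega>0$, and suppose that
\begin{equation}\label{res}
\|F(s)^{-1}\|\le B/(1+|s|)\qquad\text{for }\re s\ge-\omega .
\end{equation}
Then the solutions of \eqref{loop} satisfy
\[
\sup_{t\ge0}e^{2\omega t}\mathcal E(t)+\|\eta\|_\omega^2+\|\dot\eta\|_\omega^2\le CJ,\qquad J:=\mathcal E(0)+\|v\|_\omega^2,
\]
where $C$ depends only on $B$, $\omega$, $\Phi$, the gains and the constants in \eqref{tr}.
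\end{lemma}
\begin{proof}
Apply Lemma \ref{transport} to the components of $b$ (reflected) and then to those of $a$. By linearity,
\[
a(1,\cdot)=\mathcal Z\,b(1,\cdot)+f,\qquad \|f\|_\omega^2\le CJ,
\]
where the causal operator $\mathcal Z$ has transfer function $e^{-2sT}$ and is bounded for $\|\cdot\|_\omega$. Thus $\chi=\eta-e^{-2\omega t}\eta(0)$ satisfies $\chi(0)=0$ and
\[
(I+\tilde K)\dot\chi+\tilde P\chi-\mathcal Z\big[(I-\tilde K)\dot\chi-\tilde P\chi\big]=f_1,\qquad\|f_1\|_\omega^2\le CJ .
\]
Solutions grow at most exponentially, so the Laplace transforms obey $\mathcal L\chi=F^{-1}\mathcal Lf_1$ for large $\re s$. By \eqref{res} and the Paley--Wiener theorem, $\|\chi\|_\omega+\|\dot\chi\|_\omega\le2B\|f_1\|_\omega$. This bounds $\eta$, $\dot\eta$ and $b(1,\cdot)$. A second use of Lemma \ref{transport} bounds $\mathcal E$.
\end{proof}

\begin{lemma}\label{rates}
For an admissible pair $(K,P)$ the following hold.
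\begin{itemize}
\item[(a)] If $\omega<\omega_0$, then \eqref{res} holds for some $B$.
\item[(b)] If $\omega_\infty<\infty$, then $H(We^{2\omega_\infty T})=0$ for some diagonal unitary matrix $W$.
\item[(c)] If $r$ is irrational, then $\omega_*=\omega_0$.
\item[(d)] If $K$ and $P$ are symmetric positive definite, then $\omega_*>0$.
\end{itemize}
\end{lemma}
\begin{proof}
In every right half-plane, $F(s)=sG(e^{-2sT})+O(1)$.

(a) The matrix $F(s)$ is invertible for $\re s\ge-\omega$. If \eqref{res} fails for all $B$, there are points $s_k$ in this half-plane with $|s_k|\to\infty$, $e^{-2s_kT}\to Z$ and $H(Z)=0$. Then, locally uniformly in $s$,
\begin{equation}\label{hur}
s_k^{-2}\det F(s_k+s)\to H(Ze^{-2sT}).
\end{equation}
The limit vanishes at $s=0$ and tends to $H(0)\ne0$ as $s\to+\infty$. By Hurwitz's theorem, $\det F$ has zeros $s_k+o(1)$. This contradicts $\omega<\omega_0$.

(b) The polynomial $H$ has no zero in the open bidisc with radii $e^{2\omega_\infty\tau_j}$, and it has a zero $(z_1,z_2)$ on the boundary. Suppose that one coordinate, say $z_2$, is interior to its disc. Hurwitz's theorem, applied to $H(\lambda z_1,\cdot)$ as $\lambda\uparrow1$, gives $H(z_1,\cdot)\equiv0$. So there is always a zero with both moduli maximal.

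(c) We may assume $\omega_\infty<\infty$. Kronecker's theorem gives $y_k\to\infty$ with $e^{-2iy_kT}\to W$. Using \eqref{hur} with $s_k=-\omega_\infty+iy_k$, we get $\omega_0\le\omega_\infty$.

(d) We have $G(Z)=(I-ZR)(I+\tilde K)$, where $R=(I-\tilde K)(I+\tilde K)^{-1}$ has norm less than one. Hence $\omega_\infty>0$, and $\det F$ has finitely many zeros in $\re s\ge-\omega$ when $\omega<\omega_\infty$. It remains to exclude zeros with $\re s\ge0$. Let $F(s)x=0$ with $x\ne0$, and put $Y=s\tilde K+\tilde P$. Then $sx+Yx=e^{-2sT}(sx-Yx)$, so $|sx+Yx|\le|sx-Yx|$. This means
\[
|s|^2x^*\tilde Kx+(\re s)\,x^*\tilde Px\le0 .
\]
Thus $s=0$, but $F(0)=2\tilde P$ is invertible.
\end{proof}

\begin{theorem}\label{exact}
Let $L>0$, and let both gain pairs be admissible. The closed loop \eqref{obs}--\eqref{err} is exponentially stable if and only if $\bar\omega_0>0$, and in that case $\kappa=\bar\omega_0$. The condition holds for all symmetric positive definite gains.
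\end{theorem}
\begin{proof}
Let $0<\omega<\bar\omega_0$. Lemmas \ref{rates}(a) and \ref{PW}, applied to \eqref{err}, give the decay of the error and the bound $\|v\|_\omega^2\le CE(0)$. Applied next to \eqref{obs}, they give $E(t)\le Ce^{-2\omega t}E(0)$.

Conversely, a zero $s$ of $\det F$ yields a nonzero solution of \eqref{loop}, with zero input, that is proportional to $e^{st}$. For the pair $(K_c,P_c)$ use it as $\hat u$, with $e=0$. For the pair $(K_o,P_o)$ use it as $e$. Taking real and imaginary parts gives $\kappa\le-\re s$, so $\kappa\le\bar\omega_0$. The last claim follows from Lemma \ref{rates}(d).
\end{proof}

\section{Optimal Feedback Gains}
The two gain pairs can be chosen independently. The best values of $\bar\omega_*$ are therefore
\[
\Omega=\sup\{\omega_*:\ (K,P)\text{ admissible}\},\qquad
\Omega_{\rm d}=\sup\{\omega_*:\ K,P\text{ positive diagonal}\}.
\]
For irrational $r$ these are the best decay rates of the PDE. For every $r$ they are the best limit rates of the reduced models, by Theorem \ref{discrete}.

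Let $m=m(\sigma)=\sigma\tanh\sigma$. Define $\sigma_1=1.1996\ldots$ as the positive root of $m=1$, and $\sigma_2=1.9307\ldots$ as the root in $(1.93,1.94)$ of
\begin{equation}\label{sig2}
3(m-1)(2m-1)=\sigma^2m .
\end{equation}
On that interval $1.85<m<1.87$ and $m'>1$. The difference of the two sides of \eqref{sig2} goes from $-0.002\ldots$ to $0.031\ldots$, and its derivative $m'(12m-9-\sigma^2)-2\sigma m$ is positive. So $\sigma_2$ is well defined.

Introduce dimensionless gains $\mathsf K,\mathsf P$ by
\begin{equation}\label{dimless}
K=c_1M^{1/2}\mathsf KM^{1/2},\qquad P=\frac{c_1^2}{L}M^{1/2}\mathsf PM^{1/2},\qquad K'=O^{\rm T}\mathsf KO,\qquad P'=O^{\rm T}\mathsf PO .
\end{equation}
\emph{In the lemmas and proofs of this section, time is measured in units of $\tau_1$.} This multiplies all rates by $\tau_1$, and gives $T=\diag(1,r)$, $\tilde K=T^{1/2}K'T^{1/2}$ and $\tilde P=T^{1/2}P'T^{1/2}$. Put
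\[
C_\epsilon=\cosh(\epsilon s),\qquad S_\epsilon=\frac{\sinh(\epsilon s)}{\epsilon},\qquad R_\epsilon=\frac{3s(sC_\epsilon-S_\epsilon)}{\epsilon^2}.
\]
As $\epsilon\to0$, these functions tend locally uniformly to $1$, $s$ and $s^4$. With $sK'+P'=(\ell_{ij}(s))$, we have
\begin{equation}\label{Delta}
\Delta(s):=\frac{e^{(1+r)s}}{4r}\det F(s)=s^2S_1S_r+s\ell_{22}S_1C_r+s\ell_{11}C_1S_r+\det(sK'+P')\,C_1C_r .
\end{equation}
If $\mu\to0$ with the other constants fixed, then $\mu M^{-1/2}AM^{-1/2}\to\diag(0,\beta)$. Hence $r\to0$, and we may take $O\to I$.

The following functions of $\zeta$ are also needed:
\[
B_1=\zeta\cosh\zeta-\sinh\zeta=\frac{\zeta^3}{3}+\cdots,\qquad
B_2=(\zeta^2+3)\sinh\zeta-3\zeta\cosh\zeta=\frac{\zeta^5}{15}+\cdots .
\]

\begin{lemma}\label{imag}
For $\nu\le5$, the functions $B_1$ and $\zeta^2B_1-\nu B_2$ vanish only on the imaginary axis.
\end{lemma}
\begin{proof}
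Let $f$ be an odd, non-polynomial entire function of exponential type whose zeros are all imaginary. By Hadamard's theorem, $f=c\zeta^j\prod_k(1+\zeta^2/y_k^2)$ with real $y_k$. If $\nu\le j$, then
\[
\frac{\zeta f'-\nu f}{\zeta f}=\frac{j-\nu}{\zeta}+\sum_k\Big(\frac1{\zeta-iy_k}+\frac1{\zeta+iy_k}\Big)
\]
has positive real part for $\re\zeta>0$. So the odd function $\zeta f'-\nu f$ has only imaginary zeros. Apply this in turn to $B_1=\zeta(\sinh\zeta)'-\sinh\zeta$, to $B_2=\zeta B_1'-3B_1$, and to $\zeta^2B_1-\nu B_2=\zeta B_2'-\nu B_2$.
\end{proof}

\begin{lemma}\label{taylor}
Let $f(\zeta)=q_+(\zeta)e^\zeta+q_-(\zeta)e^{-\zeta}$, where $q_\pm$ are real polynomials and $q_+\not\equiv0$. Suppose that $f(0)>0$ and that $f$ has no zero in $\re\zeta>-\epsilon$ for some $\epsilon>0$. Then all Taylor coefficients of $f$ at $0$ are nonnegative.
\end{lemma}
\begin{proof}
If $\deg q_->\deg q_+$, then $f$ is of advanced type and has zeros with arbitrarily large real part \cite[Ch.~12]{BCk}. So $q_-/q_+$ has a finite limit $c$ at infinity. Since $f(\zeta+2\pi ik)/q_+(2\pi ik)\to e^\zeta+ce^{-\zeta}$, Hurwitz's theorem gives $|c|\le e^{-2\epsilon}<1$. Consequently
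\[
|f(\zeta)|\ge c'(1+|\zeta|)^{\deg q_+}e^{\re\zeta}\qquad(\re\zeta\ge0)
\]
with $c'>0$. Thus $f(-\zeta)/f(\zeta)$ is bounded and analytic in the right half-plane. It has modulus one on the imaginary axis, so its modulus is at most one.

By the maximum principle, each of the functions $f(\zeta)\pm f(-\zeta)$ either vanishes identically or has no zero in $\re\zeta>0$. In the second case its zeros are imaginary by parity, so it equals $c''\zeta^j\prod_k(1+\zeta^2/y_k^2)$. It is nonnegative on $(0,\infty)$, and hence $c''>0$.
\end{proof}

The next lemma gives the sharp constants.

\begin{lemma}\label{scalar}
Let $D(s)=d(s)\sinh s+g(s)\cosh s$, where $d=d_1s+d_2s^2+d_3s^3$ and $g$ are real polynomials. Suppose that $D(0)>0$ and that $D$ has no zero in $\re s>-\omega$, where $\omega>0$.
\begin{itemize}
\item[(a)] If $d_2=d_3=0$, then $\omega\le\sigma_1$.
\item[(b)] If $d_2\ge\sigma_2d_3$, then $\omega\le\sigma_2$.
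\end{itemize}
\end{lemma}
\begin{proof}
First, $\deg g\le\deg d$. Otherwise $D(s+2\pi ik)/g(2\pi ik)\to\cosh s$, and $D$ would have zeros arbitrarily close to the imaginary axis.

Let $\sigma=\sigma_1$ in case (a) and $\sigma=\sigma_2$ in case (b). Put $\vartheta=\tanh\sigma$ and $m=\sigma\vartheta$, and suppose that $\omega>\sigma$. Write
\[
f(\zeta):=D(\zeta-\sigma)=X(\zeta)\cosh\zeta+Y(\zeta)\sinh\zeta=\sum_{j\ge0}f_j\zeta^j ,
\]
where $X,Y$ are polynomials of degree at most $\deg d$. Subscripts denote coefficients. Since $(d+g)(0)=D(0)\ne0$, Lemma \ref{taylor} applies, so $f_0>0$ and all $f_j\ge0$. The addition formulas give
\begin{equation}\label{dd}
d(s)=\cosh\sigma\cdot\delta(s+\sigma),\qquad \delta:=\vartheta X+Y .
\end{equation}
In particular $\delta(\sigma)=0$.

(a) Here $f=f_0\cosh\zeta+f_1\sinh\zeta+Y_1\zeta\sinh\zeta+X_1B_1$. The even part of $f$ is nonnegative as $\zeta\to+\infty$, so $Y_1\ge0$. Since $m=1$, we get the contradiction
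\[
0=\delta(\sigma)=\vartheta f_0+f_1+\sigma Y_1+(m-1)X_1>0 .
\]

(b) The same argument with the even part gives $Y_3\ge0$. Put $\lambda=\sigma^2-3m+3$ and $k=\lambda(m-1)/\sigma$. Equation \eqref{sig2} is equivalent to
\begin{equation}\label{lam}
\sigma^2(m-1)=\lambda(2m-1).
\end{equation}
On the eight-dimensional space of functions $X\cosh\zeta+Y\sinh\zeta$ with $\deg X,\deg Y\le3$, define the linear functional
\[
\Lambda(f)=\delta(\sigma)-\lambda(\delta_2+2\sigma\delta_3).
\]
By \eqref{lam}, its values on a basis are
\[
\begin{array}{c|cccccccc}
f&\cosh\zeta&\sinh\zeta&\zeta\sinh\zeta&B_1&\zeta B_1&B_2&\zeta^2B_1&\zeta B_2\\\hline
\Lambda(f)&\vartheta&1&\sigma&m-1&k&0&0&\lambda(3\vartheta-\sigma)
\end{array}
\]
Evaluation on this basis verifies the identity
\begin{equation}\label{cert}
\Lambda(f)=\Big(\vartheta-\frac\sigma2+\frac k8\Big)f_0+\frac{3-m}{2}f_1+\Big(\sigma-\frac k2\Big)f_2+3(m-1)f_3+3kf_4+\lambda(3\vartheta-\sigma)Y_3 .
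\end{equation}
From $1.93<\sigma<1.94$ we get $\vartheta>0.958$, $1.11<\lambda<1.22$ and $0.48<k<0.56$. All six coefficients in \eqref{cert} are therefore positive, and $\Lambda(f)>0$. However, \eqref{dd} gives
\[
\cosh\sigma\cdot\Lambda(f)=-\lambda(d_2-\sigma d_3)\le0 ,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{limit}
Fix $\sigma>0$ and real matrices $\mathsf K,\mathsf P$, with $\mathsf K$ upper triangular, $\mathsf K_{11}=\coth\sigma$ and $\mathsf K_{22}\ge\sigma$. Write $s\mathsf K+\mathsf P=(l_{ij}(s))$, and suppose that
\[
D(s)=(s\sinh s+l_{11}\cosh s)(s^2+l_{22})-l_{12}l_{21}\cosh s
\]
has no zero in $\re s>-\sigma$. Then the gains \eqref{dimless} are admissible for small $\mu$, and $\liminf_{\mu\to0}\omega_*\ge\sigma$.
\end{lemma}
\begin{proof}
Let $0<\omega<\sigma$, $|z_1|\le e^{2\omega}$ and $|z_2|\le e^{2\omega r}$. The matrix $T^{-1}(I-Z)+(I+Z)\mathsf K$ is triangular, with a bounded off-diagonal entry. For small $r$, the moduli of its diagonal entries are at least
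\[
(\coth\sigma-1)(e^{2\sigma}-e^{2\omega})\qquad\text{and}\qquad
\frac{1+r\mathsf K_{22}-(1-r\mathsf K_{22})e^{2\omega r}}{r}.
\]
The second quantity tends to $2(\mathsf K_{22}-\omega)>0$. So the inverse of this matrix is bounded, uniformly in $Z$ and in small $\mu$. Since $K'\to\mathsf K$, the same is true of
\[
T^{-1/2}G(Z)T^{-1/2}=T^{-1}(I-Z)+(I+Z)K' .
\]
This proves $\omega_\infty\ge\omega$, and the choices $Z=0$ and $Z=I$ prove admissibility. As $P'$ is bounded, it also shows that $F(s)$ is invertible for $\re s\ge-\omega$ outside a disc independent of $\mu$. On that disc $\Delta\to D$ uniformly. Hence $\omega_0\ge\omega$ for small $\mu$.
\end{proof}

\begin{theorem}\label{optimal}
(i) There is an absolute constant $C_*$ such that, for all material constants and all $L>0$,
\[
\tfrac13\le\tau_1\Omega_{\rm d}\le\tau_1\Omega\le C_*,\qquad \tau_1\Omega\ge\sigma_1 .
\]
In fact $\tau_1\omega_0\le C_*$ for every admissible pair. The diagonal gains $K=c_1M$, $P=c_1^2M/(4L)$ give $\tau_1\omega_*\ge1/3$. The gains $K=\sigma_1(\Phi\Phi^{\rm T})^{-1}$, $P=(\sigma_1^2-1)A/L$ give $\tau_1\omega_*=\tau_1\omega_0=\sigma_1$.

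(ii) With $\rho,\alpha_1,\beta,\gamma,L$ fixed,
\[
\lim_{\mu\to0}\tau_1\Omega_{\rm d}=\sigma_1=1.1996\ldots,\qquad
\lim_{\mu\to0}\tau_1\Omega=\sigma_2=1.9307\ldots .
\]
These limits are reached by \eqref{dimless} with the fixed matrices \eqref{gd} and \eqref{gf}, respectively.
\end{theorem}

\begin{proof}
\emph{Step 1: lower bounds in (i).} Since $\coth\sigma_1=\sigma_1$,
\begin{equation}\label{triple}
s\sinh s+(\sigma_1s+\sigma_1^2-1)\cosh s=B_1(s+\sigma_1)/\sinh\sigma_1 .
\end{equation}
The second pair in (i) has $\tilde K=\sigma_1I$ and $\tilde P=(\sigma_1^2-1)T^{-1}$. So $\Delta$ is a multiple of $B_1(s+\sigma_1)B_1(rs+\sigma_1)$, and $H$ is a multiple of $(z_1+e^{2\sigma_1})(z_2+e^{2\sigma_1})$. By Lemma \ref{imag}, $\omega_0=\omega_\infty=\sigma_1$.

The diagonal pair has $K'=I$ and $P'=I/4$. Then $\omega_\infty=\artanh(r)/r>1$, and $\Delta$ is the product of $sS_\epsilon+(s+\frac14)C_\epsilon$ over $\epsilon\in\{1,r\}$. Suppose that a factor vanishes at a point with $\re s\ge-1/3$. There $C_\epsilon\ne0$, and $X=S_\epsilon/C_\epsilon$ satisfies $s(1+X)=-1/4$. With $z=e^{-2\epsilon s}$ we have $|z|\le e^{2\epsilon/3}$, and so
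\[
|1+X|=\frac{|1+\epsilon-(1-\epsilon)z|}{\epsilon|1+z|}\ge1-\frac{\tanh(\epsilon/3)}{\epsilon}\ge\frac23 .
\]
Thus $|s|\le3/8$. Comparing the Taylor series of $\tanh$ and $\tan$, we reach the contradiction
\[
\tfrac1{36}\le|s+\tfrac12|^2=|s|\,|s-X|\le|s|(\tan|s|-|s|)<0.01 .
\]

\emph{Step 2: limits of characteristic functions.} Take any sequence of materials and gains with $r\to r_0\in[0,1]$. The gains need not be bounded. If $r_0=0$, use \eqref{Delta} and $sS_r=s^2C_r-r^2R_r/3$ to write
\begin{equation}\label{basis}
\Delta=\big(d_1sC_r+d_2s^2C_r+d_3s^2S_r\big)\sinh s+\big((g_0+g_1s+g_2s^2)C_r+g_3s^2S_r+g_4R_r\big)\cosh s ,
\end{equation}
where $d_3=1$ and $d_2=K'_{22}$. If $r_0>0$, the product formulas express $\Delta$ as a linear combination of
\[
C_1C_r,\quad sC_1C_r,\quad s^2C_{1+r},\quad sS_{1+r},\quad s^2S_{1+r},\quad s^2C_{1-r},\quad s^2S_{1-r},\quad R_{1-r}.
\]
In both cases the eight functions converge locally uniformly to linearly independent limits. For the second list, the polynomial coefficients of $e^{\pm(1+r_0)s}$ determine the first five coordinates, and the last three limits are independent, being $s^2,s^3,s^4$ when $r_0=1$.

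Divide $\Delta$ by the Euclidean norm of its coordinate vector and pass to a subsequence. The normalized functions converge locally uniformly to an exponential polynomial $D\not\equiv0$.

\emph{Step 3: upper bound in (i).} Suppose that $\omega_0\to\infty$ along some sequence of materials and gains. By Hurwitz's theorem, the limit $D$ of Step 2 has no zeros. By Hadamard's theorem it is a single exponential $ce^{c's}$. But the polynomial coefficients of $e^{(1+r_0)s}$ and $e^{-(1+r_0)s}$ in $D$ have the same nonzero constant term, namely $D(0)/2$ if $r_0=0$ and $D(0)/4$ otherwise. This contradiction proves (i).

\emph{Step 4: upper bounds in (ii).} Suppose that $\mu\to0$ along a sequence, with gains satisfying $\omega_*>\omega>\sigma_2$ for a fixed $\omega$. On the real rectangle $|z_1|\le e^{2\omega}$, $|z_2|\le e^{2\omega r}$, the polynomial $H$ has no zero. Since $H(-1,-1)=4$, it is positive there.

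This has two consequences. First, $H(0)>0$, so $\Delta(s)>0$ for large real $s$, and hence $\Delta(0)>0$. Second, the identity $H(-1,z)=2[1-z+r(1+z)K'_{22}]$ at $z=e^{2\omega r}$ gives
\begin{equation}\label{fast}
K'_{22}>\tanh(\omega r)/r .
\end{equation}
The limit of \eqref{basis} from Step 2 has the form considered in Lemma \ref{scalar}. It has no zero in $\re s>-\omega$, and $D(0)>0$. The normalizing factors are positive, so its coefficients satisfy $d_3\ge0$ and, by \eqref{fast}, $d_2\ge\omega d_3\ge\sigma_2d_3$. This contradicts Lemma \ref{scalar}(b). Thus $\limsup\Omega\le\sigma_2$.

For positive diagonal gains, write $s\mathsf K+\mathsf P=\diag(l_1,l_2)$, and let $\theta\to0$ be the angle of $O$. Then \eqref{Delta} becomes
\[
\Delta=\cos^2\theta\,(sS_1+l_1C_1)(sS_r+l_2C_r)+\sin^2\theta\,(sS_1+l_2C_1)(sS_r+l_1C_r).
\]
Divide by $(1+l_1(1))(1+l_2(1))$. The second term tends to zero, and a subsequence converges to
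\[
(a_1s\sinh s+\bar l_1\cosh s)(a_2s^2+\bar l_2).
\]
Here $a_j\ge0$, the $\bar l_j$ are affine with nonnegative coefficients, and $a_j+\bar l_j(1)=1$. If $\omega_0>\omega>0$ along the sequence, the first factor has no zero in $\re s>-\omega$ and is positive at $0$. Lemma \ref{scalar}(a) gives $\omega\le\sigma_1$. Thus $\limsup\Omega_{\rm d}\le\sigma_1$.

\emph{Step 5: lower bounds in (ii).} For
\begin{equation}\label{gd}
\mathsf K=\diag(\sigma_1,2\sigma_1),\qquad\mathsf P=\diag(\sigma_1^2-1,\sigma_1^2),
\end{equation}
the function $D$ of Lemma \ref{limit} is $(s+\sigma_1)^2B_1(s+\sigma_1)/\sinh\sigma_1$, by \eqref{triple}. Lemmas \ref{imag} and \ref{limit} give $\liminf\Omega_{\rm d}\ge\sigma_1$.

Now let $\sigma=\sigma_2$, $m=\sigma\tanh\sigma$, $\nu=2m-1<5$ and $\zeta=s+\sigma$. Then
\[
\zeta^2B_1-\nu B_2=X\cosh\zeta+Y\sinh\zeta,\qquad X=\zeta^3+3\nu\zeta,\qquad Y=-2m\zeta^2-3\nu .
\]
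By \eqref{sig2}, the cubic $X+Y\coth\sigma$ vanishes at $s=0$. Expanding it gives
\[
X+Y\coth\sigma=sQ(s),\qquad Q(s)=s^2+\sigma s+3\nu-\sigma^2 .
\]
Define affine polynomials $l_{11},l_{12}$ by the division with remainder $X\coth\sigma+Y=l_{11}Q-l_{12}$, and set
\begin{equation}\label{gf}
s\mathsf K+\mathsf P=\begin{bmatrix}l_{11}(s)&l_{12}(s)\\1&\sigma s+3\nu-\sigma^2\end{bmatrix}.
\end{equation}
Then $\mathsf K$ is upper triangular, with diagonal entries $\coth\sigma$ and $\sigma$. The function $D$ of Lemma \ref{limit} is
\[
(X+Y\coth\sigma)\sinh s+(X\coth\sigma+Y)\cosh s=\frac{\zeta^2B_1(\zeta)-\nu B_2(\zeta)}{\sinh\sigma}.
\]
By Lemma \ref{imag}, all its zeros lie on $\re s=-\sigma_2$. Lemma \ref{limit} gives $\liminf\Omega\ge\sigma_2$.
\end{proof}

\begin{remark}
The matrices \eqref{gf} are approximately
\[
\mathsf K\approx\begin{bmatrix}1.043&-0.628\\0&1.931\end{bmatrix},\qquad
\mathsf P\approx\begin{bmatrix}0.325&-0.500\\1&4.379\end{bmatrix}.
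\]
The exact values place a root of multiplicity five at $-\sigma_2$, so the rate is sensitive to rounding. As $\mu\to0$, we have $c_1^2\to\alpha_1/\rho$, the squared speed of the electrostatic model $\rho\ddot w=\alpha_1w_{xx}$. For that model, the best rate of the same design is $\sigma_1$ divided by the travel time, by Lemma \ref{scalar}(a) and \eqref{triple}. Arbitrarily weak magnetic effects thus raise the best rate by a factor tending to $\sigma_2/\sigma_1\approx1.61$.
\end{remark}

\begin{remark}
In the notation of \cite{ORK}, the exponent obtained there for the energy is at most $2\epsilon_2/(3+3C_2\epsilon_2)$, with $\epsilon_2C_2<1$. Moreover $C_2\ge3\tau_1$, because $1/c_1$ is the norm of the matrix
$\left[\begin{smallmatrix}\sqrt{\rho/\alpha_1}&0\\ \gamma\sqrt{\mu/\alpha_1}&\sqrt{\mu/\beta}\end{smallmatrix}\right]$.
That exponent is therefore below $1/(9\tau_1)$ for all gains. For every material, the two designs of Theorem \ref{optimal}(i) give energy exponents $2\kappa$ that are more than $6$ and $21$ times as large.
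\end{remark}

\section{Well-posedness}\label{wp}
\begin{lemma}
Let $I+\tilde K$ be invertible. For initial data with $\mathcal E(0)<\infty$ and $v\in L^2_{\rm loc}$, system \eqref{loop} has a unique solution with $a,b\in C([0,\infty);L^2)$ and $\eta\in H^1_{\rm loc}$. If $v\in L^2$, then $\mathcal E(t)$ and $\|\eta\|_{H^1(0,t)}$ grow at most exponentially. For admissible gains, \eqref{obs}--\eqref{err} defines a $C_0$-semigroup on $\mathrm H$.
\end{lemma}
\begin{proof}
On $[0,\tau_2]$, the outgoing traces $a(1,\cdot)$ and $b(0,\cdot)$ are determined by the initial data along characteristics. The equation $(I+\tilde K)\dot\eta+\tilde P\eta=a(1,\cdot)$ then determines $\eta\in H^1(0,\tau_2)$. The other two boundary conditions give the incoming traces in $L^2$, and these determine $a$ and $b$. Each operation is linear and bounded. Repeating the construction on successive intervals proves the first two claims. For the closed loop, solve \eqref{err} first. This gives $v\in L^2_{\rm loc}$, and then \eqref{obs} can be solved.
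\end{proof}

\section{Decay Rate of the Model Reduction}
Let $h=1/N$ and $x_j=jhL$ for $0\le j\le N$. Write $f_{j+\frac12}=(f_j+f_{j+1})/2$ and $\delta_xf_{j+\frac12}=(f_{j+1}-f_j)/(hL)$. The order reduction of \cite{LG,RG} replaces the PDE for each $f\in\{\hat u,e\}$ by
\begin{equation}\label{orfd}
M\ddot f_{j+\frac12}=\delta_x\Sigma_{j+\frac12},\qquad \Sigma_{j+\frac12}=A\delta_xf_{j+\frac12},\qquad0\le j<N .
\end{equation}
In the boundary conditions, $\Sigma_0$ and $\Sigma_N$ stand for $Af_x(0,t)$ and $Af_x(L,t)$. Eliminating the interior $\Sigma_j$ gives the three-point scheme proposed in \cite{ORK}. The energy $E_h$ is \eqref{energy} with each integral replaced by
\[
hL\sum_{j=0}^{N-1}\big(M\dot f_{j+\frac12}\cdot\dot f_{j+\frac12}+A\delta_xf_{j+\frac12}\cdot\delta_xf_{j+\frac12}\big),
\]
and $\kappa_h$ denotes its decay rate.

\begin{theorem}\label{discrete}
Let $L>0$, and let both gain pairs be admissible. Then $\limsup_{h\to0}\kappa_h\le\bar\omega_*$. If $0<\omega<\bar\omega_*$, there are $C,h_0>0$ such that
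\[
E_h(t)\le Ce^{-2\omega t}E_h(0)\qquad\text{for all }t\ge0,\ h\le h_0 .
\]
Hence the reduced models are exponentially stable uniformly as $h\to0$ if and only if $\bar\omega_*>0$, and then $\kappa_h\to\bar\omega_*$. This applies to all symmetric positive definite gains.
\end{theorem}
\begin{proof}
\emph{Step 1: the discrete loop.} Put $a_j=\Phi^{-1}\dot f_j-\Phi^{\rm T}\Sigma_j$, $b_j=\Phi^{-1}\dot f_j+\Phi^{\rm T}\Sigma_j$ and $\eta=\Phi^{-1}f_N$, after reflection in the case $f=e$. Then \eqref{orfd} is equivalent to
\[
hT\dot a_{j+\frac12}=a_j-a_{j+1},\qquad hT\dot b_{j+\frac12}=b_{j+1}-b_j ,
\]
with the boundary conditions of \eqref{loop}. The state consists of $\eta$ and the midpoint values. Its energy is equivalent, uniformly in $h$, to $h\sum_j(|a_{j+\frac12}|^2+|b_{j+\frac12}|^2)+|\eta|^2$.

The midpoint values and $a_0-b_0=-2\Phi^{\rm T}v$ determine $a_N-b_N=2\tilde K\dot\eta+2\tilde P\eta$. Since $\tilde K$ is invertible, the state and the input determine $\dot\eta$, and then all nodal values. So the scheme is a linear system of ODEs. Its characteristic matrix $F_h$ is obtained from \eqref{F} by replacing $e^{-2sT}$ with the diagonal matrix $Z_h(s)$ whose entries are
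\[
z_{h,j}(s)=\Big(\frac{2-\tau_jhs}{2+\tau_jhs}\Big)^{2N}.
\]
Thus $F_h\to F$ locally uniformly. As in Theorem \ref{exact}, each zero $s$ of $\det F_h$ gives $\kappa_h\le-\re s$.

\emph{Step 2: uniform decay.} Consider one component of $a$, with travel time $\tau$, and let $\omega\tau h\le1/2$. Put
\[
q=\frac{1-\omega\tau h}{1+\omega\tau h},\qquad V=\tau h\sum_{j=0}^{N-1}q^j|a_{j+\frac12}|^2 .
\]
We have $\tau h\frac{d}{dt}|a_{j+\frac12}|^2=|a_j|^2-|a_{j+1}|^2$ and $2|a_{j+\frac12}|^2\le|a_j|^2+|a_{j+1}|^2$. The resulting sum telescopes to
\[
\dot V+2\omega V\le(1+\omega\tau h)\big(|a_0|^2-q^N|a_N|^2\big).
\]
As $q^N\ge e^{-3\omega\tau}$, the discrete form of \eqref{tr} holds with a constant independent of $h$.

Choose $\omega'\in(\omega,\bar\omega_*)$. For small $h$ and $\re s\ge-\omega$,
\[
|z_{h,j}(s)|\le\Big(\frac{2+\omega\tau_jh}{2-\omega\tau_jh}\Big)^{2N}\le e^{2\omega'\tau_j}.
\]
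Since $\omega'<\omega_\infty$, the matrices $G(Z_h(s))^{-1}$ are uniformly bounded. So $F_h$ satisfies \eqref{res}, uniformly in $h$, outside a fixed disc. Inside the disc it does so because $F_h\to F$ and $\omega<\omega_0$. The proofs of Lemma \ref{PW} and Theorem \ref{exact} now apply with $Z_h$ in place of $e^{-2sT}$, and their constants do not depend on $h$.

\emph{Step 3: upper bound.} Fix one of the two gain pairs. Every zero of $\det F$ is a limit of zeros of $\det F_h$, so $\limsup\kappa_h\le\omega_0$. Suppose that $\omega_\infty<\infty$, and take $W=\diag(e^{-i\phi_1},e^{-i\phi_2})$ from Lemma \ref{rates}(b). As $\tau_1\ne\tau_2$, there are real $y_0,\nu$ with
\[
2\tau_jy_0-\tau_j^3\nu^3/6=\phi_j,\qquad j=1,2 .
\]
Adding $2\pi$ to $\phi_1$ if necessary, we may assume $\nu\ne0$.

By almost periodicity, the set $\{y\in\mathbb R:\|e^{2iyT}-I\|<\epsilon\}$ has bounded gaps for each $\epsilon>0$. We can therefore choose real $y_h$ with $h^{2/3}y_h\to\nu$ and $e^{2i(y_h-y_0)T}\to I$. For small $h|s|$,
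\[
z_{h,j}(s)=\exp\Big(-\frac4h\artanh\frac{\tau_jhs}{2}\Big)=\exp\Big(-2\tau_js-\frac{\tau_j^3h^2s^3}{6}+O(h^4|s|^5)\Big).
\]
It follows that, locally uniformly in $s$,
\[
Z_h(s+iy_h)\to We^{-2sT},\qquad (iy_h)^{-2}\det F_h(s+iy_h)\to H(We^{-2sT}).
\]
The last function vanishes at $s=-\omega_\infty$, but not identically. By Hurwitz's theorem, $\det F_h$ has zeros whose real parts tend to $-\omega_\infty$. Hence $\limsup\kappa_h\le\omega_\infty$.

The final claim of the theorem is Lemma \ref{rates}(d).
\end{proof}

\begin{remark}
For rational $r$, the reduction can lose almost all of the decay rate. Let $r=1/2$ and $K=P=\diag(k,1)$ with $k\to\infty$. Then $\Gamma_k=\tilde K^{-1}$ tends to $\Gamma=\psi\psi^{\rm T}$, where both entries of $\psi=\Phi^{-1}(0,1)^{\rm T}$ are nonzero. With $\chi=s/(s+1)$ and $Z=e^{-2sT}=\diag(z^2,z)$,
\[
F(s)\Gamma_k/(s+1)=I+Z+\chi(I-Z)\Gamma_k .
\]
Replace $\Gamma_k$ by $\Gamma$ on the right. The resulting matrix equals $2I$ at $s=0$. It is also invertible whenever $|z|\le1$ and $\re\chi>0$. Indeed, a null vector $x\ne0$ satisfies $(I+\chi\Gamma)x=-Z(I-\chi\Gamma)x$. Comparing norms gives $\psi^{\rm T}x=0$, so both entries of $x$ are nonzero and $Zx=-x$. This would require $z^2=z=-1$.

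By compactness and uniform continuity, there is $\delta>0$ such that $\omega_0\ge\delta$ for all large $k$. On the other hand, let $\epsilon_k\to0$ be the smaller eigenvalue of $\Gamma_k$. Then $H$ vanishes at $Z=-\frac{1+\epsilon_k}{1-\epsilon_k}I$, and so $\omega_*\to0$.
\end{remark}

\section{Conclusion \& Future Work}
The decay rate of the stable non-collocated closed loop has been determined for every length, together with the limit rate of its uniformly stable Finite Difference reductions. The best limit rate has been found exactly as $\mu\to0$, and reaching it requires cross-coupling gains. The exact value of $\Omega$ at a fixed speed ratio remains open, and the constant $C_*$, obtained by compactness, is not explicit. It is also open how far the best rate of the PDE can exceed $\Omega$ at rational speed ratios. By Theorem \ref{discrete}, any such excess is lost in the reduced model as $h\to0$.

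\end{document}
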